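# Error correction from the modified restricted isometry property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse recovery from subexponential measurements can be based on a restricted isometry property whose inner norm is the $\ell_1$-norm. We ask whether this deterministic property also protects against lost or corrupted measurements. The classical property does not. We show that the modified one does, at any distortion $\gamma$, if it holds at a suitable multiple of the sparsity and if the measurements are counted with suitable weights. Any set of weight below $2/(\pi\gamma^2)$ can be erased, and a hard thresholding iteration corrects arbitrary errors on any set of weight $1/(2\pi\gamma^2)$. The first threshold is optimal for every $\gamma>\sqrt{6/\pi}$, and the second is asymptotically optimal for $\ell_1$-fitting. When the isometry constant tends to zero, we find the exact threshold for every subexponential law. The main tool is a version of the little Grothendieck theorem for sparse vectors.

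*Key words and phrases:* compressive sensing, restricted isometry property, iterative hard thresholding, outliers, change of density.

*AMS classification:* 94A12, 46B07, 65F10.

---

Suppose that an $s$-sparse vector $x\in\mathbb R^N$ is to be found from $y=Ax+e\in\mathbb R^m$, where an adversary may choose some entries of $e$ arbitrarily large. The classical restricted isometry property is no safeguard here: the identity matrix has it, yet none of its rows can be spared. This note concerns the modified property of Foucart and Lai [5]. Let $\xi_1,\xi_2,\dots$ be independent with a common nondegenerate mean-zero subexponential law $\mu$, and write $Y_z:=\sum_j z_j\xi_j$. The property of order $t$ reads

$$(1-\delta)\,\mathbb E|Y_z|\le\|Az\|_1\le(1+\delta)\,\mathbb E|Y_z|\qquad\text{for all $t$-sparse } z.\tag{1}$$

By [5], if $B$ has independent entries of law $\mu$ and $m\ge C(\mu,\delta)\,t\ln(eN/t)$, then $A=B/m$ satisfies (1) except with probability exponentially small in $m$. Since $\mathbb E|Y_z|$ is comparable to $\|z\|_2$, property (1) implies

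$$\alpha\|z\|_2\le\|Az\|_1\le\beta\|z\|_2\qquad\text{for all $t$-sparse } z\tag{2}$$

with some $\beta\ge\alpha>0$. We call $\gamma:=\beta/\alpha$ the distortion. Foucart and Lecué [6] used (1) to analyze the iteration

$$x^{0}=0,\qquad x^{n+1}=H_{\kappa s}\big(x^n+\nu_nA^*\operatorname{sgn}(y-Ax^n)\big),\tag{3}$$

in which $H_{\kappa s}$ retains $\kappa s$ entries of largest modulus. Their error bound is proportional to $\|e\|_1$, so a single gross error makes it void.

Known guarantees against gross errors use more information about $A$. For Gaussian matrices, $\ell_1$-fitting tolerates a fraction $0.239\ldots$ of outliers, by Dwork, McSherry, and Talwar [3] and, for sparse vectors, by Karmalkar and Price [10]. The analyses of subgradient methods in [2, 12] supplement (2) with a hypothesis on the uncorrupted rows. The recent analysis of hard thresholding in [17] supplements it with quantile estimates for Gaussian matrices. We ask whether any supplement is needed.

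Errors cannot simply be counted, because splitting a row into many small copies does not change $\|Az\|_1$. We therefore measure a set $I\subseteq\{1,\dots,m\}$ by $w(I):=\sum_{i\in I}w_i$, where $w$ is a *weight vector*, i.e., a nonnegative vector whose entries sum to one. With this convention, (2) is enough. Throughout, we put

$$\Delta:=\frac{2}{\pi\gamma^2}.$$

**Theorem 1.** Let $K,t\ge1$ be integers and let $A$ satisfy (2) at order $Kt$. There is a weight vector $w$ such that, for all $t$-sparse $z$ and all sets $I$,

$$\|(Az)_{\overline I}\|_1\ge\beta\Big(\sqrt\Delta-\sqrt{w(I)}-\frac3{\sqrt K}\Big)\|z\|_2.\tag{4}$$

Moreover, if $w(I)\le\eta<1/2$ and if the bracket below is positive, then

$$\|(Az)_{\overline I}\|_1-\|(Az)_I\|_1\ge\beta\Big(\sqrt\Delta-2\sqrt{\eta(1-\eta)}-\frac6{\sqrt K}\Big)\|z\|_2.\tag{5}$$

Inequality (4) says that, for $K$ large, a property of the form (2) survives the erasure of any weight below $\Delta$. Inequality (5) leads to a decoder, which is (3) with different stepsizes and which does not need to know $w$.

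**Theorem 2.** Let $\eta\in[0,1/2)$ satisfy $\eta(1-\eta)<1/(2\pi\gamma^2)$, and set

$$\varepsilon:=\sqrt\Delta-2\sqrt{\eta(1-\eta)},\quad K:=\lceil144/\varepsilon^2\rceil,\quad\kappa:=\lceil1024/\varepsilon^4\rceil,\quad\rho:=1-\varepsilon^2/32.$$

If $A$ satisfies (2) at order $K(2\kappa+1)s$, then there is a weight vector $w$ with the following property. For all $x\in\mathbb R^N$ and $e\in\mathbb R^m$, the iteration (3) with $y=Ax+e$ and

$$\nu_n:=2\rho^n\|y\|_1/\beta^2\tag{6}$$

converges. For every index set $S$ of size $s$, its limit $x^\sharp$ obeys

$$\|x_S-x^\sharp\|_2\le d\min_{w(I)\le\eta}\|(Ax_{\overline S}+e)_{\overline I}\|_1,\tag{7}$$

where $d=528/(\varepsilon^2\beta)$.

To discuss optimality, call $I$ *dominant* for $z$ if $\|(Az)_I\|_1>\|(Az)_{\overline I}\|_1$. When the measurements of $z$ on such a set are replaced by zeros, the zero vector fits the data in $\ell_1$ better than $z$ does.

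**Theorem 3.** Fix an order $t$ and a number $\varepsilon>0$.

(a) For every $\gamma>\sqrt{6/\pi}$, there is a matrix satisfying (2) at order $t$ with distortion $\gamma$ such that, for every weight vector, the support of some column has weight at most $(1+\varepsilon)\Delta$.

(b) For every $\gamma\ge\gamma_0(\varepsilon)$, there is a matrix satisfying (2) at order $t$ with distortion $\gamma$ such that, for every weight vector, some $1$-sparse vector has a dominant set of weight at most $(1+\varepsilon)/(2\pi\gamma^2)$.

Property (1) with a small $\delta$ carries more information than (2). It determines the threshold exactly, in terms of

$$\eta_\mu:=\inf\big\{\mathbb P(\Omega):\ \mathbb E\big(|Y_z|1_\Omega\big)\ge\tfrac12\mathbb E|Y_z|\text{ for some finitely supported }z\ne0\big\}.$$

The probability space is taken atomless. For the Gaussian law, $\eta_\mu=\mathbb P(|g|>\sqrt{2\ln2})=0.239\ldots$, where $g$ is standard normal.

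**Theorem 4.** Normalize $\mu$ to have variance one.

(a) If $0\le\eta<\eta_\mu$, there are $\delta,k,\kappa,\rho,d$, depending only on $\mu$ and $\eta$, with the following property. Whenever $A$ satisfies (1) at order $(2\kappa+1)s+k\le N$, the iteration (3), with stepsizes (6) and $\beta=2$, converges and obeys (7). The weight $w_i$ can be taken proportional to the $\ell_2$-norm of the first $k$ entries of the $i$th row.

(b) If $\eta>\eta_\mu$, there are $\delta>0$ and $t$ with the following property. Whenever $A$ satisfies (1) at order $t\le N$, and whatever the weight vector, some $t$-sparse vector has a dominant set of weight at most $\eta$.

**Remark.** We make three observations on these statements.

(i) They have consequences that do not mention weights. In the setting of Theorem 2, distribute the measurements in any way among any number of sensors. With at most $1/\eta$ exceptions, each sensor is individually expendable: it can report arbitrary values and every $s$-sparse vector is still recovered exactly. Also, at least half of the rows have $w_i\le2/m$, and any $\eta m/2$ of these can be corrupted.

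(ii) For $K\ge C\gamma^2$, inequality (4) shows that a row drawn according to $w$ satisfies the weak small-ball condition of Lecué and Mendelson. By [11, Theorem D], the matrix $A$, however tall, then contains $C(\gamma)\,t\ln(eN/t)$ rows that determine all $\lfloor t/2\rfloor$-sparse vectors.

(iii) A factor $K$ of order $\gamma^2$ is necessary. Split $N=Mt$ coordinates into $M$ blocks of size $t$, with $\ell_2$-normalized indicators $f_1,\dots,f_M$. Let $P$ project onto the orthogonal complement of their span, and let $G$ be any matrix with $\|v\|_2\le\|Gv\|_1\le2\|v\|_2$ for all $v$. Put $Az:=(\langle f_1,z\rangle,\dots,\langle f_M,z\rangle,GPz)$. For $Kt$-sparse $z$,

$$\|z\|_2\le\|Az\|_1\le\|z\|_1/\sqrt t+2\|z\|_2\le(\sqrt K+2)\|z\|_2.$$

However, $f_j$ is seen by the $j$th row only, and one of these rows has weight at most $1/M$.

Theorems 1 and 2 follow from three lemmas. The first is due to Shen and Li [16], in the form used in [6]. The lower bound on $N$ required there is removed by padding with zeros.

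**Lemma 5.** If $u$ is $s$-sparse, then $\|u-H_{\kappa s}(v)\|_2\le(1+1/\sqrt\kappa)\|u-v\|_2$ for all $v$.

The second is the heart of the matter. Write $\|b\|_w:=(\sum_iw_ib_i^2)^{1/2}$. If $\|Az\|_1\le\beta\|z\|_2$ on a whole subspace, the little Grothendieck theorem (see [14]) provides $w$ with $\langle b,Az\rangle\le\sqrt{\pi/2}\,\beta\|b\|_w\|z\|_2$ on that subspace. This yields a different $w$ for each support. A common $w$ would give an upper restricted isometry bound in $\ell_2$ after rescaling the rows. For uniform weights, this is the kind of bound that subexponential matrices lack in the optimal regime [1]. We show that a common $w$ exists, with the same constant, at the cost of a remainder. Theorem 3(a) and Remark (iii) show that neither the constant nor the order of the remainder can be improved. Perturbing an extremal family is a familiar device in factorization theory, see e.g. [13].

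**Lemma 6.** If $\|Az\|_1\le\beta\|z\|_2$ for all $Kt$-sparse $z$, then there is a weight vector $w$ such that, for all $t$-sparse $z$ and all $b\in\mathbb R^m$,

$$\langle b,Az\rangle\le\sqrt{\frac\pi2}\,\beta\Big(\|b\|_w+\frac{3}{\sqrt K}\|b\|_\infty\Big)\|z\|_2.\tag{8}$$

*Proof.* Rescale $A$ so that $\sqrt{\pi/2}\,\beta=1$. Put $\Phi_0:=0$ and, for $1\le k\le K$,

$$\Phi_k:=\max\Big\{\sum_{i=1}^m\Big(\sum_{\ell=1}^k(Az^\ell)_i^2\Big)^{1/2}:\ z^1,\dots,z^k\text{ are $t$-sparse},\ \sum_{\ell=1}^k\|z^\ell\|_2^2\le1\Big\}.$$

With independent standard normal $g_\ell$, the maximized quantity equals $\sqrt{\pi/2}\;\mathbb E\|A\sum_\ell g_\ell z^\ell\|_1$. Since $\sum_\ell g_\ell z^\ell$ is $Kt$-sparse, this is at most $\mathbb E\|\sum_\ell g_\ell z^\ell\|_2\le1$. Hence $0=\Phi_0\le\dots\le\Phi_K\le1$, and some $k<K$ satisfies $\Phi_{k+1}\le\Phi_k+1/K$. Take a maximizing family for this $k$ and define

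$$r_i:=\Big(\sum_{\ell=1}^k(Az^\ell)_i^2\Big)^{1/2},\qquad w_i:=r_i+\frac{1-\Phi_k}{m}.$$

Then $w$ is a weight vector with $w_i\ge r_i$.

Let $z$ be a $t$-sparse unit vector, let $v:=Az$, and let $\tau>0$. The family $(z^1,\dots,z^k,\tau z)/\sqrt{1+\tau^2}$ is admissible for $\Phi_{k+1}$, so

$$\sum_i\sqrt{r_i^2+\tau^2v_i^2}\le\Phi_{k+1}\sqrt{1+\tau^2}\le\sum_ir_i+\frac1K+\frac{\tau^2}2.\tag{9}$$

Now let $\|b\|_\infty=1$ and $\lambda\in(0,1]$. The Cauchy–Schwarz inequality and the bound $\sqrt{1-u}\ge1-u/2-u^2/2$ on $[0,1]$ give

$$\sqrt{r_i^2+\tau^2v_i^2}\ge\lambda\tau b_iv_i+r_i\sqrt{1-\lambda^2b_i^2}\ge\lambda\tau b_iv_i+r_i-\frac{\lambda^2+\lambda^4}2\,w_ib_i^2.$$

Set $q:=\max\{\|b\|_w,\sqrt{2/K}\}$. Summing over $i$ and comparing with (9), we get

$$\lambda\tau\langle b,v\rangle\le\frac1K+\frac{\tau^2}2+\frac{\lambda^2+\lambda^4}2\,q^2.$$

Choose $\lambda$ so that $\lambda^2q=\sqrt{2/K}$, and choose $\tau:=\lambda q$. The last inequality becomes $\langle b,v\rangle\le q+\sqrt{2/K}$, whose right-hand side is at most $\|b\|_w+3/\sqrt K$. Homogeneity yields (8). $\square$

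The third lemma combines the one-step estimate of [6] with geometrically decaying stepsizes. These go back to Goffin [7] and were used against outliers in [2, 12].

**Lemma 7.** Let $\theta\in(0,1/2]$, $\kappa:=\lceil64/\theta^4\rceil$, and $\rho:=1-\theta^2/8$. Suppose that a set $I$ satisfies

$$\|(Az)_{\overline I}\|_1-\|(Az)_I\|_1\ge\theta\beta\|z\|_2\quad\text{and}\quad\|Az\|_1\le\beta\|z\|_2\tag{10}$$

for all $(2\kappa+1)s$-sparse $z$. Then the iteration (3) with stepsizes (6) converges. For every $S$ of size $s$, its limit satisfies

$$\|x_S-x^\sharp\|_2\le\frac{132}{\theta^2\beta}\,\|(Ax_{\overline S}+e)_{\overline I}\|_1.$$

*Proof.* Dividing $A$ and $e$ by $\beta$, we may assume $\beta=1$. Put

$$e':=Ax_{\overline S}+e,\qquad E:=\|e'_{\overline I}\|_1,\qquad D_n:=\|x_S-x^n\|_2,\qquad R_n:=\nu_n/\theta.$$

Fix $n$. Let $z:=x_S-x^n$, let $T:=S\cup\operatorname{supp}x^n\cup\operatorname{supp}x^{n+1}$, and let $h:=(A^*\operatorname{sgn}(Az+e'))_T$. From $\|h\|_2^2\le\|Ah\|_1\le\|h\|_2$ we get $\|h\|_2\le1$. The vector $x^{n+1}$ is a best $\kappa s$-term approximation of $x^n+\nu_nh$, and $x^n$ is a competitor. Therefore

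$$\|x^{n+1}-x^n\|_2\le2\nu_n,\tag{11}$$

and the sequence converges.

The product $(Az)_i\operatorname{sgn}((Az)_i+e'_i)$ is at least $|(Az)_i|-2|e'_i|$ and also at least $-|(Az)_i|$. Using the first bound on $\overline I$, the second on $I$, and then (10), we find $\langle z,h\rangle\ge\theta D_n-2E$. Thus

$$\|z-\nu_nh\|_2^2\le D_n^2-2\theta^2R_nD_n+4\theta R_nE+\theta^2R_n^2.$$

Suppose that $D_n\le R_n$ and $E\le\theta R_n/8$. By convexity in $D_n$, the first two terms total at most $(1-2\theta^2)R_n^2$. The whole expression is then at most $(1-\theta^2/2)R_n^2$, and Lemma 5 gives

$$D_{n+1}\le(1+\theta^2/8)(1-\theta^2/4)R_n\le R_{n+1}.\tag{12}$$

To start the induction, note that $\|y\|_1\ge\|(Ax_S)_{\overline I}\|_1-E\ge\theta D_0-E$, which means $D_0\le R_0/2+E/\theta$.

If $E=0$, then (12) applies at every step and $x^\sharp=x_S$. Otherwise, let $n_0$ be the first index with $R_{n_0}<8E/\theta$. We have $D_{n_0}\le8E/\theta$, by the bound on $D_0$ if $n_0=0$ and by (12) if $n_0\ge1$. Summing (11) over $n\ge n_0$ gives

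$$\|x_S-x^\sharp\|_2\le\frac{8E}\theta+\frac{2\theta R_{n_0}}{1-\rho}\le\frac{8E}\theta+\frac{128E}{\theta^2}\le\frac{132E}{\theta^2}.\qquad\square$$

*Proof of Theorems 1 and 2.* Take $w$ from Lemma 6 and put $\sigma:=\sqrt{\pi/2}\,\beta\ge\beta$. For a $t$-sparse unit vector $z$, write $P:=\|(Az)_I\|_1$ and $Q:=\|(Az)_{\overline I}\|_1$. Then $P+Q\ge\alpha=\sigma\sqrt\Delta$.

Applying (8) to $b=(\operatorname{sgn}Az)_I$ gives $P\le\sigma(\sqrt{w(I)}+3/\sqrt K)$, and (4) follows.

Next let $b$ equal $(1-\eta)\operatorname{sgn}Az$ on $I$ and $\eta\operatorname{sgn}Az$ on $\overline I$. Since $w(I)\le\eta<1/2$, we have $\|b\|_w^2\le(1-\eta)^2\eta+\eta^2(1-\eta)=\eta(1-\eta)$. By (8),

$$(1-2\eta)(Q-P)=P+Q-2\langle b,Az\rangle\ge\sigma\Big(\sqrt\Delta-2\sqrt{\eta(1-\eta)}-\frac6{\sqrt K}\Big),$$

and (5) follows.

With the parameters of Theorem 2 and $t=(2\kappa+1)s$, inequality (5) gives (10) with $\theta=\varepsilon/2\le1/2$ for every $I$ of weight at most $\eta$. The iteration does not depend on $I$, so Lemma 7 yields (7). $\square$

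The extremal matrices are themselves of the random kind considered in [5, 6]. We estimate their outer norms with characteristic functions, as Haagerup did [8]. See [9] for related Khinchin inequalities.

*Proof of Theorem 3.* Let $0<p\le1/3$, and let $\zeta$ take the values $\pm1$ with probability $p/2$ each and the value $0$ otherwise. We first check that

$$\mathbb E\cos(u\zeta)=1-p+p\cos u\ge e^{-pu^2/2}\qquad\text{for all }u\in\mathbb R.\tag{13}$$

The function $\ln((2+\cos u)/3)+u^2/6$ vanishes at zero together with its derivative, and its second derivative is $(1-\cos u)^2/(3(2+\cos u)^2)\ge0$. This proves (13) for $p=1/3$. Smaller $p$ follow because the left-hand side is affine in $p$, the right-hand side is convex in $p$, and they agree at $p=0$.

Let $\mu$ be the law of $\zeta+hg$, where $h\ge0$ and $g$ is an independent standard normal variable. Let $z$ be a unit vector. By (13) and the formula $\mathbb E|Y|=\frac2\pi\int_0^\infty(1-\mathbb E\cos uY)u^{-2}du$,

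$$\mathbb E|Y_z|\le\sqrt{2(p+h^2)/\pi}.\tag{14}$$

The variable $Y_z$ has the law of $J+hg$, where $J:=\sum_jz_j\zeta_j$. We have $\mathbb EJ^2=p$ and $\mathbb EJ^4=3p^2+(p-3p^2)\sum_jz_j^4\le p$. For $0\le M\le\sqrt p$, apply Hölder's inequality $(\mathbb EW^2)^3\le(\mathbb E|W|)^2\,\mathbb EW^4$ to $W=J1_{|J|>M}$ to get

$$\mathbb E\big(|J|1_{|J|>M}\big)\ge p\,(1-M^2/p)^{3/2}.\tag{15}$$

Fix $\varepsilon'>0$ small enough that $(1+\varepsilon')^2\le(1+\varepsilon)(1-\varepsilon')$.

For (a), take $h=0$ and $p=(1+\varepsilon')\Delta$, decreasing $\varepsilon'$ if necessary to ensure $p\le1/3$. By (14) and (15) with $M=0$, the norm $z\mapsto\mathbb E|Y_z|$ has distortion at most $\sqrt{2/(\pi p)}<\gamma$.

For (b), take $p=(1+\varepsilon')/(2\pi\gamma^2)$, $h=p\sqrt{\pi/2}$, and $M=p^{2/3}$. Since $\mathbb E|hg|=p$, conditioning on $J$ gives $\mathbb E|Y_z|\ge\mathbb E\max\{|J|,p\}$. If $\mathbb P(|J|>M)\ge2p^{1/3}$, this is at least $2p$. Otherwise, by (15), it is at least $p(1-p^{1/3})^{3/2}+p(1-2p^{1/3})$. In both cases $\mathbb E|Y_z|\ge2p(1-2p^{1/3})$. By (14), the distortion is at most $(1+O(p^{1/3}))/\sqrt{2\pi p}$, which is less than $\gamma$ once $\gamma\ge\gamma_0(\varepsilon)$.

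In either case, let $A:=(\zeta_{ij}+hg_{ij})/m$ with independent entries and $m=\lceil Ct\ln N\rceil$, and let $I_j:=\{i:\zeta_{ij}\ne0\}$. For $C$ large, the following events have probability tending to one as $N\to\infty$.

* The matrix $A$ satisfies (2) at order $t$ with distortion $\gamma$. This follows from [5] with $\delta$ small enough.
* Each $i$ lies in at most $(1+\varepsilon')pN$ of the sets $I_j$. This follows from Hoeffding's inequality and a union bound.
* For at least $(1-\varepsilon')N$ indices $j$, the set $I_j$ is dominant for the $j$th basis vector. Indeed, $\mathbb E(|\zeta+hg|1_{\zeta\ne0})\ge p>\mathbb E(|hg|1_{\zeta=0})$, so the law of large numbers applies to each column, and Markov's inequality bounds the number of exceptions.

For any weight vector, $\sum_jw(I_j)\le(1+\varepsilon')pN$. Hence some dominant $I_j$ has weight at most $(1+\varepsilon')p/(1-\varepsilon')$. In case (a), this set is the support of the $j$th column. $\square$

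Theorem 4 needs one more ingredient: (1) nearly determines the distribution of the moduli of the measurements. This is in the spirit of the equimeasurability theorem of Plotkin and Rudin [15] and of its approximate version in fixed dimension [4]. We need an estimate that is uniform in $t$ and $N$, with the same weights for all supports.

**Lemma 8.** Let $\mu$ have variance one, and let $A$ satisfy (1) at order $t+k\le N$ with $0<\delta\le1/2$. Let $w$ be as in Theorem 4(a). For every $t$-sparse unit vector $z$ and every $\tau\ge0$,

$$\Big|\sum_i\min\{|(Az)_i|,\tau w_i\}-\mathbb E\min\{|Y_z|,\tau\}\Big|\le C(\mu)(1+\tau)\Big(\frac1{\ln(1/\delta)}+\frac1{\sqrt k}\Big).\tag{16}$$

*Proof.* Put $v:=Az$, $r_i:=(\frac1k\sum_{j\le k}A_{ij}^2)^{1/2}$, and $R:=(\frac1k\sum_{j\le k}\xi_j^2)^{1/2}$. For $u\in[-1,1]$, apply (1) to the vector

$$\sqrt{1-u}\;g_0z+\sqrt{(1+u)/k}\;(g_1,\dots,g_k,0,\dots,0)$$

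and average over the independent standard normal variables $g_j$. Since $\mathbb EY_z^2=\mathbb ER^2=1$, this gives

$$\Big|\sum_i\sqrt{(1-u)v_i^2+(1+u)r_i^2}-\mathbb E\sqrt{(1-u)Y_z^2+(1+u)R^2}\Big|\le\sqrt2\,\delta.\tag{17}$$

Write $(r_i,|v_i|)=\ell_i(\cos\frac{\varphi_i}2,\sin\frac{\varphi_i}2)$ and $(R,|Y_z|)=\ell(\cos\frac\varphi2,\sin\frac\varphi2)$, with angles in $[0,\pi]$. Define a signed measure $\omega$ on $[0,\pi]$ by $\int f\,d\omega:=\sum_i\ell_if(\varphi_i)-\mathbb E(\ell f(\varphi))$. By (17) with $u=0$, its total variation is at most $4$. With $m_j:=\int\cos^j\varphi\,d\omega$, inequality (17) says that

$$F(u):=\int\sqrt{1+u\cos\varphi}\;d\omega=\sum_{j\ge0}\binom{1/2}{j}m_ju^j$$

is bounded in modulus by $2\delta$ on $[-1,1]$.

If a polynomial of degree at most $D$ is bounded by one on $[-1,1]$, then the moduli of its coefficients sum to at most $3^{D+1}$. Indeed, its Chebyshev coefficients are at most $2$ in modulus, and the moduli of the coefficients of $T_j$ sum to at most $3^j$.

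Let $n\ge0$ be the largest integer with $\delta\le9^{-5n}$. The Taylor polynomial of degree $5n$ of $F(u/9)$ is bounded by $3\cdot9^{-5n}$ on $[-1,1]$. As $|\binom{1/2}{j}|\ge4^{-j}$, the coefficient bound gives $|m_j|\le9\cdot36^j\,3^{-5n}$ for $j\le n$. A second use of that bound shows that every polynomial $q$ of degree at most $n$ satisfies

$$\Big|\int q(\cos\varphi)\,d\omega\Big|\le27\Big(\frac{108}{243}\Big)^n\max_{[-1,1]}|q|.$$

By Jackson's theorem, the $(1+\tau)$-Lipschitz function $\min\{\sin\frac\varphi2,\tau\cos\frac\varphi2\}$ is uniformly within $C(1+\tau)/(n+1)$ of some such $q(\cos\varphi)$. Consequently,

$$\Big|\sum_i\min\{|v_i|,\tau r_i\}-\mathbb E\min\{|Y_z|,\tau R\}\Big|\le\frac{C(1+\tau)}{\ln(1/\delta)}.$$

Finally, $\mathbb E|R-1|\le\mathbb E|R^2-1|\le(\mathbb E\xi_1^4/k)^{1/2}$. By (17) with $u=1$, we also have $\sum_i|w_i-r_i|=|1-\sum_ir_i|\le\delta+\mathbb E|R-1|$. Replacing $r_i$ by $w_i$ and $R$ by $1$ yields (16). $\square$

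*Proof of Theorem 4.* (a) Let $z$ be a $t$-sparse unit vector. Hölder's inequality gives $\mathbb E|Y_z|\ge c:=\max\{3,\mathbb E\xi_1^4\}^{-1/2}$. Choose an event $\Omega$ of probability $\eta_\mu$ and a level $\tau$ such that $|Y_z|\ge\tau$ on $\Omega$ and $|Y_z|\le\tau$ elsewhere. The event $\Omega$ carries at most half of $\mathbb E|Y_z|$, since otherwise a slightly smaller event would contradict the definition of $\eta_\mu$. Hence

$$c/2\le\tau\le1/\eta_\mu\qquad\text{and}\qquad\mathbb E\min\{|Y_z|,\tau\}\ge\tau\eta_\mu+\tfrac12\mathbb E|Y_z|.$$

Let $\Sigma$ denote the sum in (16). If $w(I)\le\eta$, then $\|(Az)_I\|_1\le\tau\eta+\|Az\|_1-\Sigma$. By (1) and (16),

$$\|(Az)_{\overline I}\|_1-\|(Az)_I\|_1\ge2\Sigma-\|Az\|_1-2\tau\eta\ge c\,(\eta_\mu-\eta)-C'(\mu)\Big(\frac1{\ln(1/\delta)}+\frac1{\sqrt k}\Big).$$

For $\delta$ small and $k$ large, independently of $t$, this gives (10) with $\beta=2$ and $\theta=c(\eta_\mu-\eta)/4$. It remains to take $t=(2\kappa+1)s$ and apply Lemma 7.

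(b) We may assume $\eta<1$. We first find a finitely supported $z$ and a level $\tau$ with

$$\mathbb P(|Y_z|\ge\tau)<\eta\qquad\text{and}\qquad\mathbb E\big(|Y_z|1_{|Y_z|>\tau}\big)>\tfrac12\mathbb E|Y_z|.\tag{18}$$

By the definition of $\eta_\mu$, some event of probability less than $\eta$ carries strictly more than half of some $\mathbb E|Y_{z'}|$. This persists for $Y_{z'}+hg$, with $g$ an independent standard normal variable and $h>0$ small. That variable has a continuous law, so it satisfies (18) at a suitable level. By the central limit theorem and the boundedness of second moments, $g$ can then be replaced by a normalized sum of many unused $\xi_j$.

Let $z^1,\dots,z^L$ be copies of $z$ with disjoint supports, and consider the open sets

$$O_\ell:=\big\{v\in\mathbb R^L:\ |v_\ell|>\tau\ \text{ and }\ \#\{j:|v_j|\ge\tau\}\le\eta L\big\}.$$

By (18) and the law of large numbers, we can fix $L$ so that, for each $\ell$, the event $(Y_{z^1},\dots,Y_{z^L})\in O_\ell$ carries more than half of $\mathbb E|Y_{z^\ell}|$.

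If (b) failed, there would be counterexamples $A_n$ satisfying (1) at order $2n$ with $\delta=1/n$. Let $w^n$ be the weights of Lemma 8 with $t=k=n$. Draw $i$ according to $w^n$, and put $X^n_u:=(A_nu)_i/w^n_i$ for finitely supported $u$ and large $n$. By (16), the concave functions $a\mapsto\mathbb E\min\{|X_u^n|,a\}$ converge pointwise to $a\mapsto\mathbb E\min\{|Y_u|,a\}$. Their derivatives converge wherever the limit is differentiable, so $|X^n_u|\to|Y_u|$ in law.

Multiply $X_u^n$ and $Y_u$ by one independent random sign, the same for all $u$. Both remain linear in $u$, so the Cramér–Wold theorem shows that $(|X^n_{z^\ell}|)_{\ell\le L}$ converges jointly in law to $(|Y_{z^\ell}|)_{\ell\le L}$. The function $|v_\ell|1_{O_\ell}(v)$ is nonnegative and lower semicontinuous, and $\|A_nz^\ell\|_1\to\mathbb E|Y_{z^\ell}|$. Therefore, for large $n$, each set

$$I_\ell:=\big\{i:\ w_i^n>0,\ \big((A_nz^j)_i/w_i^n\big)_{j\le L}\in O_\ell\big\}$$

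is dominant for $z^\ell$. No index belongs to more than $\eta L$ of these $L$ sets. Thus every weight vector gives one of them weight at most $\eta$, which is a contradiction. $\square$

**Remark.** The proof of Lemma 6 uses only that the $t$-sparse vectors form a closed symmetric cone and that a sum of $K$ of them is $Kt$-sparse. Theorem 1 therefore also holds for linear measurements of matrices, with rank in place of sparsity and the Frobenius norm in place of the $\ell_2$-norm. Two points are left open. We have no efficient way to compute the weights of Theorem 1, although decoding does not require them. We also do not know the exact threshold for $\ell_1$-fitting at intermediate distortions: the value $(1-\sqrt{1-\Delta})/2$ from Theorem 2 is asymptotically sharp as $\gamma\to\infty$, but as $\gamma\to1$ it tends to $0.198\ldots$, while Theorem 4 gives $0.239\ldots$.
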